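\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\tcJ}{\widetilde{\mathcal{J}}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\tY}{\widetilde{Y}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Stability of Adjoint Training\\ for Runge--Kutta-templated ODE-nets}
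\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjoint method trains an ODE-net by running its solver backward in time. The resulting gradient is inexact, but it vanishes wherever the loss is zero. We study whether these global minimizers remain stable, for fixed-step Runge--Kutta solvers, smooth networks and the one-step loss. First, we prove a dichotomy. Either the solver is symmetric and symplectic, hence implicit, and the gradient is exact; or at every small step size some model has an unstable global minimizer. Second, we treat the standard explicit schemes and fixed-point unrollings of any depth. For small-amplitude data near a generic spiral equilibrium, and all but countably many small data steps, \emph{every} zero of the loss in a compact set of sufficiently expressive, Lipschitz-bounded networks is stable under backpropagation and unstable under adjoint training. For Gauss--Newton training this holds on every sufficiently large generic sample, at a limiting rate independent of the network. For gradient flow it holds on an explicit sample, under a condition on one solver weight or on the tangent kernel. For a linear spiral and wide random Fourier feature networks, we obtain instability on large rotation-invariant random samples of any amplitude. Finally, two Newton--Raphson iterations of a symmetric symplectic scheme restore stability on the small-amplitude samples.
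\end{abstract}

\noindent\textbf{Key words.} learning dynamics, ODE-nets, adjoint method, implicit schemes, symplectic integrators, stability of training

\smallskip
\noindent\textbf{MSC codes.} 65L06, 65L09, 65P10, 68T07

\section{Introduction}

An ODE-net represents an unknown vector field by a network $f_\theta$ and fits the output of a numerical solver to observed states. The solver affects the result. A network that fits the data approximates an Inverse Modified Differential Equation (IMDE), which differs from the true equation by the discretization error \cite{zhu2022}. Zhu, Bertalan, Zhu, Tang and Kevrekidis \cite{zhu2023} extended this analysis to implicit schemes unrolled by finitely many fixed-point or Newton--Raphson iterations.

Such results describe the network once training has succeeded. The solver also enters the training itself, and \cite{zhu2023} closes with two questions that bear on this. One is whether properties reserved to implicit schemes, such as symmetry and symplecticity, give a provable advantage in learning. The other is whether one should switch, late in training, from backpropagation through the unrolled solver to the adjoint method of \cite{chen2018}, which needs much less memory.

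The switch looks harmless. For a solver of order $p$ and step $h$, the error of the adjoint gradient is $\mathcal O(h^p)$ times the residual, so it disappears as the fit improves. However, the forward and backward passes evaluate the network at slightly different points. An expressive network can distinguish these points, and some components of the residual then receive a correction of the wrong sign.

In this paper we determine when this destroys stability, which connects the two questions.
\begin{enumerate}
\item A Runge--Kutta solver is free of this instability for all models if and only if it is symmetric and symplectic (Theorem~\ref{thm:dich}). In this sense an implicit template is necessary.
\item For the usual explicit and fixed-point unrolled schemes, no special network is needed. On suitable small-amplitude data near a generic spiral equilibrium, all zeros of the loss in a compact set of sufficiently expressive, Lipschitz-bounded networks are unstable. Almost no initialization converges to any of them (Theorem~\ref{thm:main}). This holds for almost all small data steps and any number of solver substeps. For gradient flow it requires a condition on one solver weight or on the tangent kernel.
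\item For a linear spiral and wide random Fourier feature networks, the IMDE itself is unstable on large rotation-invariant random samples of any amplitude (Theorem~\ref{thm:iid}).
\item The way an implicit scheme is unrolled matters. On the small-amplitude data, two Newton--Raphson iterations of a symmetric symplectic scheme give stability (Theorem~\ref{thm:newton}). The midpoint rule with any number of fixed-point iterations falls under item 2.
\end{enumerate}
The destabilizing data depend on the solver, and more accurate solvers need larger samples and networks before the instability appears. Section~\ref{sec:ex} gives sizes and rates.

\subsection{Related works}

Error estimates for the learned vector field are given in \cite{keller2021,zhu2022,zhu2023}. They do not concern the training dynamics.

Gholami, Keutzer and Biros \cite{gholami2019} pointed out that adjoint gradients are inconsistent with the discrete loss and can spoil training. Experiments appear in \cite{onken2020}, divergent runs with the Euler scheme are reported in \cite{mccallum2024}, and \cite{kidger2022} surveys the practice. The theory known to us estimates reconstruction and gradient errors \cite{zhuang2020,sander2022,yan2026}, or studies the backward equation in physical time \cite{ainsworth2020}. A small gradient error does not decide stability in training time, because the Jacobian of an expressive network has singular values smaller than that error. Solvers that carry an auxiliary state can give exact gradients \cite{mccallum2024}; they lie outside the Runge--Kutta class.

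That symplectic schemes commute with the formation of adjoints is known; see Sanz-Serna \cite{sanzserna2016} and, for optimal control, Hager \cite{hager2000}. This gives the sufficiency part of Theorem~\ref{thm:dich}. Our contribution there is that stability alone forces exactness.

The underlying linear algebra is familiar in tomography, where an unmatched backprojector causes divergence through eigenvalues of negative real part \cite{elfving2018,dong2019}. A related spectral condition is used in \cite{ramzi2023} to prove convergence for affine implicit models. Our rescaling of clustered data follows least interpolation \cite{deboor1990} and the flat limit of kernel matrices \cite{barthelme2021}. The step from instability to almost sure avoidance follows \cite{lee2019}.

\section{Problem setup}\label{sec:setup}

Let $\phi_t$ be the flow of $\dot y=f(y)$ in $\R^D$. The data are pairs $(x_n,\phi_{\dt}(x_n))$, $n=1,\dots,N$. Vector fields are $C^\infty$, networks are $C^\infty$ in $(\theta,x)$, and norms are Euclidean. A Runge--Kutta scheme applied to a field $g$ is
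\begin{equation}\label{eq:rk}
v_i=x+h\sum_{j=1}^Ia_{ij}g(v_j),\qquad \Phi_{h,g}(x)=x+h\sum_{i=1}^Ib_ig(v_i),\qquad \sum_ib_i=1 .
\end{equation}
For implicit schemes we take $h$ small and use the stages close to $x$. The solver is $\Phi_g=(\Phi_{h,g})^s$ with $h=\dt/s$.

As in \cite{zhu2023}, an unrolled scheme starts from $v_i^0=x$ and replaces $v_i$ in the output by $v_i^L$, where
\begin{align}
v_i^l&=x+h\sum_ja_{ij}\,g(v_j^{l-1})&&\text{(fixed-point)},\label{eq:fp}\\
v_i^l&=x+h\sum_ja_{ij}\big(g(v_j^{l-1})+g'(v_j^{l-1})(v_j^l-v_j^{l-1})\big)&&\text{(Newton--Raphson)}.\label{eq:nr}
\end{align}
The fixed-point version is itself an explicit Runge--Kutta scheme.

The residual, loss and Jacobian are
\[
r_n(\theta)=\frac{\Phi_{f_\theta}(x_n)-\phi_{\dt}(x_n)}{\dt},\qquad \cL=|r|^2,\qquad J=\partial_\theta r .
\]
Backpropagation computes $J^\top r$. The adjoint method instead applies $s$ steps of the same scheme, with step $-h$, to
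\begin{equation}\label{eq:adj}
\dot y=f_\theta(y),\qquad \dot\alpha=-f_\theta'(y)^\top\alpha,\qquad \dot\mu=-\partial_\theta f_\theta(y)^\top\alpha,
\end{equation}
starting from $(\Phi_{f_\theta}(x_n),r_n,0)$. It then sums the final values of $\mu/\dt$ over $n$. The result is linear in the starting values of $\alpha$, and we write it as $\tJ^\top r$.

We consider preconditioned gradient flow and Gauss--Newton flow,
\begin{align}
\dot\theta&=-P(\theta)\tJ^\top r,\tag{G}\label{eq:G}\\
\dot\theta&=-\tJ^{+}r,\qquad \tJ^+=\tJ^\top(\tJ\tJ^\top)^{-1}.\tag{GN}\label{eq:GN}
\end{align}
Here $P$ is smooth and symmetric positive definite, and \eqref{eq:GN} is defined on the open set where $\tJ$ has full row rank. Replacing $\tJ$ by $J$ gives the corresponding flows for backpropagation. In each case $\dot r=-M(\theta)r$, with
\[
M=JP\tJ^\top\ \text{ for \eqref{eq:G}},\qquad M=J\tJ^+\ \text{ for \eqref{eq:GN}} .
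\]

\begin{definition}
A zero $\theta$ of the loss is \emph{stable} if all eigenvalues of $M(\theta)$ have positive real part. It is \emph{unstable} if some eigenvalue has negative real part.
\end{definition}

\begin{lemma}[\textbf{Unstable zeros are almost never reached}]\label{lem:avoid}
From every initial value close to a stable zero, training converges exponentially to a zero of the loss. The initial values from which training converges to an unstable zero form a Lebesgue null set.
\end{lemma}
\begin{proof}
Near a stable zero, a quadratic Lyapunov function gives exponential decay of $r$. Since $|\dot\theta|\le C|r|$, the trajectory stays nearby and converges.

At a zero, the linearized flow is $-P\tJ^\top J$ or $-\tJ^+J$, which has the same nonzero eigenvalues as $-M$. By the center-stable manifold theorem \cite[Theorem III.7]{shub1987}, an unstable zero has a neighborhood such that the points whose forward orbits remain in it lie in a submanifold of positive codimension. Countably many such neighborhoods cover the unstable zeros. The time-$k$ maps of the flow, $k\in\mathbb N$, are local diffeomorphisms, so the preimages of these submanifolds are null.
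\end{proof}

A finite learning rate $\eta>0$ does not remove linear instability, since $\Re\nu<0$ implies $|1-\eta\nu|>1$.

\section{Stability analysis of adjoint training}

\subsection{Symbols of the forward and backward passes}\label{sec:symbols}

Fix $g=f_\theta$ and a perturbation $u=\partial_\theta f_\theta\,\delta\theta$. The $n$th blocks of $J\delta\theta$ and $\tJ\delta\theta$ are $(\cJ u)(x_n)$ and $(\tcJ u)(x_n)$, for linear operators $\cJ$, $\tcJ$ determined by $g$. For a Runge--Kutta scheme,
\begin{equation}\label{eq:ops}
\cJ u(x)=\sum_{k,i}B_{ki}(x)\,u(v_{ki}(x)),\qquad \tcJ u(x)=\sum_{k,i}\tB_{ki}(x)\,u(w_{ki}(x)),
\end{equation}
where $v_{ki}$ and $w_{ki}$ are the stages of the $k$th forward and backward step, $0\le k<s$. With $\mathcal A=(a_{ij})$, set
\[
R_i(z)=[(\Id-z\mathcal A)^{-1}\mathbf 1]_i,\qquad T_i(z)=[b^\top(\Id-z\mathcal A)^{-1}]_i,\qquad R(z)=1+z\sum_ib_iR_i(z).
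\]
If $g(0)=0$ and $Z=hg'(0)$, then all stages vanish at $x=0$ and, by Appendix~\ref{app:calc},
\begin{equation}\label{eq:lin}
\begin{aligned}
v_{ki}'(0)&=R_i(Z)R(Z)^k,& B_{ki}(0)&=s^{-1}R(Z)^{s-1-k}T_i(Z),\\
w_{ki}'(0)&=R_i(-Z)R(-Z)^kR(Z)^s,\qquad& \tB_{ki}(0)&=s^{-1}b_iR_i(Z)R(Z)^k .
\end{aligned}
\end{equation}

Suppose that $f(0)=0$ and that $\lambda$ is an eigenvalue of $A=f'(0)$. Let $\rho(w)=w+\mathcal O(w^2)$ be the local inverse of $\log R$, and put
\[
Z=\rho(hA),\qquad z=\rho(h\lambda).
\]
Thus $Z/h$ is the linear part of the IMDE at the equilibrium. For $W=Z$ or $W=z$, define the \emph{symbols}
\begin{equation}\label{eq:symbols}
\begin{aligned}
\beta_m(W)&=\frac1s\sum_{k,i}R(W)^{s-1-k}T_i(W)\,\big(R_i(z)R(z)^k\big)^m,\\
\tb_m(W)&=\frac1s\sum_{k,i}b_iR_i(W)R(W)^k\,\big(R_i(-z)R(-z)^kR(z)^s\big)^m .
\end{aligned}
\end{equation}
They describe how the two passes respond to a perturbation of degree $m$ along the eigendirection of $\lambda$. For fixed $m$ they agree as $h\to0$. For fixed $h$, their relative phase can rotate indefinitely as $m$ grows.

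\subsection{Main results}

A scheme is \emph{symmetric} if some permutation $\pi$ satisfies $b_{\pi(i)}=b_i$ and $a_{\pi(i)\pi(k)}=b_k-a_{ik}$. It is \emph{symplectic} if all the numbers
\[
\mathsf m_{ik}=b_ia_{ik}+b_ka_{ki}-b_ib_k
\]
vanish. It is \emph{irreducible} if the following two conditions hold.
\begin{itemize}
\item Any two stages differ, as power series in $h$, for some polynomial field with $x=0$.
\item There is no nonempty set $\mathcal T$ of stages with $b_i=0$ and $a_{ki}=0$ for all $i\in\mathcal T$, $k\notin\mathcal T$.
\end{itemize}
Merging and deleting stages makes any scheme irreducible without changing its numerical map, and hence without changing $J$ or $\tJ$; see \cite[Section IV.12]{hw1996} and \cite[Section VI.7]{hlw2006}. A composition of $s$ steps is again a Runge--Kutta scheme, so it suffices to state the first theorem for $s=1$.

\begin{theorem}[\textbf{Adjoint training is either exact or can be unstable}]\label{thm:dich}
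Consider an irreducible Runge--Kutta scheme of order $p\ge1$, with $s=1$.
\begin{enumerate}
\item[(a)] If it is symmetric and symplectic, then $\tJ=J$ for all networks and data. In particular, no zero of the loss is unstable.
\item[(b)] Otherwise there is a polynomial field $f$ with the following property. For every sufficiently small $h>0$ there are a constant vector $c_h=\mathcal O(h^p)$ and a polynomial field $u_h$ such that, for the model $f_\theta=f+c_h+\theta u_h$ and the data pair $(0,\phi_h(0))$, the parameter $\theta=0$ is a zero of the loss that is unstable for \eqref{eq:G}.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:dich}. \end{proof}

The exactly solved midpoint rule and the other Gauss schemes satisfy (a). Implicit Euler and the trapezoidal rule fall under (b). So does every explicit solver, since symmetry implies $R(z)R(-z)=1$, which no nonconstant polynomial satisfies.

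The model in (b) is built for the purpose. Our main theorem applies to general networks and to all of their minimizers in a compact set.

\begin{assumption}[\textbf{Scheme and system}]\label{asm}
The scheme is explicit, and its stability polynomial $R$ divides none of the stage polynomials $R_i$. The field $f$ has an equilibrium at $0$, and $A=f'(0)$ has an eigenvalue $\lambda\ne0$ with $\arg\lambda\notin\pi\mathbb Q$.
\end{assumption}

Stages that do not affect the output are discarded. The condition on the scheme then holds whenever $\deg R=I$. This covers the Euler, explicit midpoint, Heun, classical fourth-order and fifth-order Dormand--Prince schemes. For the unrolling \eqref{eq:fp} it holds whenever $b^\top\mathcal A^L\mathbf 1\ne0$, since then $\deg R=L+1$ and the stages have degree at most $L$. This covers the implicit Euler, midpoint and trapezoidal templates of \cite{zhu2023}, for every $L$.

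For a stage polynomial $F$, let $T_F=\sum_{i:R_i=F}T_i$ and $b_F=T_F(0)$. Among those with $T_F\not\equiv0$, exactly one has the largest modulus at $t\lambda$ for all small $t>0$ (Appendix~\ref{app:lead}). We call it $F_*$, and we call $b_{F_*}$ the \emph{leading weight}. Since $R_i(z)=1+c_iz+\cdots$ with $c_i=\sum_ja_{ij}$, it belongs to a smallest node if $\Re\lambda<0$ and to a largest node if $\Re\lambda>0$. The leading weight is nonzero for the Euler, Heun, classical fourth-order and Dormand--Prince schemes. It is also nonzero for the unrolled trapezoidal rule when $\Re\lambda<0$.

By the $d$-jet of a field we mean its Taylor polynomial of degree $d$ at $0$. Fix $\Lambda>\|A\|$.

\begin{definition}\label{def:adm}
A network is \emph{admissible of order $d$} on a compact parameter set $\Theta$ if, for each $\theta\in\Theta$,
\begin{enumerate}
\item[(i)] $|f_\theta(0)|\le\Lambda$, and $\|f_\theta'(x)\|\le\Lambda$ for $|x|\le1$;
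\item[(ii)] the linear map $E_\theta$ sending $\delta\theta$ to the $d$-jet of $\partial_\theta f_\theta\,\delta\theta$ is onto.
\end{enumerate}
Its tangent kernel is \emph{scalar} if $\partial_\theta f_\theta(x)P(\theta)\partial_\theta f_\theta(y)^\top$ is always a multiple of the identity.
\end{definition}

Depth and architecture are unrestricted, and all layers may be trained. The kernel is scalar, for example, when $P=\Id$ and only a linear output layer is trained.

A finite set $X=\{\xi_1,\dots,\xi_N\}\subset\R^D$ \emph{determines degree $m$} if no nonzero polynomial of degree at most $m$ vanishes on it. A generic set of at least $\binom{m+D}{D}$ points does so. Let $d(X)$ be the least degree for which polynomials interpolate arbitrary values on $X$.

\begin{theorem}[\textbf{Every admissible zero of the loss is unstable}]\label{thm:main}
Under Assumption~\ref{asm}, there is $\tau>0$, depending only on the scheme, $A$ and $\Lambda$, such that the following holds for every $s\ge1$ and all but countably many $\dt\in(0,\tau)$. The data points are $x_n=\eps\xi_n$, with $\xi_n\in X$, and the network is any network admissible of order $d(X)$ on a compact set $\Theta$.
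\begin{enumerate}
\item[(a)] Infinitely many $m\ge1$ satisfy $\Re\big(\beta_m(z)/\tb_m(z)\big)<0$. Let $X$ be any set that determines such a degree $m$. For all sufficiently small $\eps>0$, every zero of the loss in $\Theta$ is unstable for \eqref{eq:GN}. Uniformly over these zeros, $M$ has an eigenvalue tending to $\beta_m(z)/\tb_m(z)$ as $\eps\to0$.
\item[(b)] Suppose that the leading weight is nonzero or that the tangent kernel is scalar. There is a set $X$, independent of the network and of $P$, such that for all sufficiently small $\eps>0$ every zero of the loss in $\Theta$ is unstable for \eqref{eq:G}.
\end{enumerate}
In both cases the same zeros are stable under backpropagation.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

By Lemma~\ref{lem:avoid}, almost no initialization leads adjoint training to a zero of the loss in $\Theta$. Such zeros do exist.

\begin{lemma}[\textbf{Admissible networks can fit the data}]\label{lem:exist}
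Let $s$ and $\dt$ be as in Theorem~\ref{thm:main}, and let $X$ be finite with $d(X)\ge1$. There is a $\tanh$ network with one hidden layer that is admissible of order $d(X)$ on a closed ball $\Theta$ and has a zero of the loss in the interior of $\Theta$ for every small $\eps$. The hidden layer may be trained or frozen.
\end{lemma}
\begin{proof} See Appendix~\ref{app:exist}. \end{proof}

Small amplitude is what allows us to treat all networks and minimizers at once. The instability also occurs without it. Identify $\R^2$ with $\C$ and let $f(y)=\lambda y$. Its IMDE is exactly $(z/h)y$. We add random Fourier features \cite{rahimi2007}:
\begin{equation}\label{eq:rff}
f_\theta(y)=\frac zh\,y+\sqrt{\frac2K}\sum_{k=1}^K\theta_k\cos(\omega_k\cdot y+\varphi_k),\qquad \theta_k\in\C .
\end{equation}
The $\omega_k$ are standard Gaussian in $\R^2$, the $\varphi_k$ are uniform on $[0,2\pi]$, and all are independent and frozen.

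\begin{theorem}[\textbf{The IMDE is unstable on random data of any amplitude}]\label{thm:iid}
Let $f(y)=\lambda y$, the scheme, $s$ and $\dt$ be as in Theorem~\ref{thm:main}. Draw the $x_n$ independently from a compactly supported, rotation-invariant distribution that is not concentrated at $0$. Almost surely, for all sufficiently large $N$ and then all sufficiently large $K$, the zero $\theta=0$ of \eqref{eq:rff} is unstable for \eqref{eq:G} with $P=\Id$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:iid}. \end{proof}

\section{Implementation of implicit templates}\label{sec:impl}

Theorem~\ref{thm:dich} favors symmetric symplectic schemes, but in practice they are unrolled. In the error analysis of \cite{zhu2023}, the iterations \eqref{eq:fp} and \eqref{eq:nr} differ in how quickly their IMDEs approach that of the implicit scheme. For adjoint training the difference is qualitative. The midpoint rule unrolled by \eqref{eq:fp} satisfies Assumption~\ref{asm} for every $L$, whereas the following holds for \eqref{eq:nr}.

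\begin{theorem}[\textbf{Two Newton--Raphson iterations give stability near an equilibrium}]\label{thm:newton}
Unroll a symmetric symplectic scheme by \eqref{eq:nr} with $L\ge2$, in both passes. Let $f(0)=0$ and $\Lambda>\|f'(0)\|$. There is $\tau>0$ such that the following holds for every $s\ge1$ and all but countably many $\dt\in(0,\tau)$. Suppose that $d(X)\ge2$, that $X$ determines degree $d(X)-1$, and that the network is admissible of order $d(X)$ on $\Theta$. For the data $x_n=\eps\xi_n$ with $\eps$ sufficiently small, every zero of the loss in $\Theta$ is stable for both \eqref{eq:G} and \eqref{eq:GN}.
\end{theorem}
\begin{proof} See Appendix~\ref{app:newton}. \end{proof}

The hypothesis on $X$ holds for generic sets of more than $D+1$ points, and for the sets constructed in Theorem~\ref{thm:main}(b).

An elementary estimate explains why adjoint training can nevertheless work with other solvers. Take $P=\Id$, let $\delta=\|J-\tJ\|$, and let $\sigma^2$ be the least eigenvalue of $JJ^\top$. From
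\[
\dot\cL=-2\langle J^\top r,\tJ^\top r\rangle=\tfrac12|(J-\tJ)^\top r|^2-\tfrac12|(J+\tJ)^\top r|^2
\]
we obtain
\begin{equation}\label{eq:growth}
\dot\cL\le\tfrac12\delta^2\cL,\qquad\text{and}\qquad \dot\cL\le-2\sigma(\sigma-\delta)\cL\quad\text{if }\delta<\sigma .
\end{equation}
Thus an accurate solver makes the growth under plain gradient flow slow. On fixed data, refinement restores stability if it achieves $\delta<\sigma$. Theorem~\ref{thm:main} shows that, under its hypotheses, no choice of $s$ and of the fixed-point depth $L$ works for all data. An adaptive choice of $L$, introduced in \cite{zhu2023} to save time, therefore also matters for stability when the adjoint method is used.

\section{Examples}\label{sec:ex}

The examples are evaluated in closed form, and all use $s=1$.

\subsection{Periodic orbits}

Let $x_1,\dots,x_N$ be consecutive samples of a periodic orbit of period $N\dt$, with $N$ even, and use the Euler scheme. Then $\cJ u=u$ and $\tcJ u=u\circ\Phi_g$. At every zero of the loss, $\tJ=\Pi J$, where $\Pi$ is the cyclic shift of the samples. Each residual is thus corrected at the next data point.

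If $J$ has full row rank, then $M=\Pi^{-1}$ for \eqref{eq:GN}. Its eigenvalues are the $N$th roots of unity. The residual has a mode growing at rate $1$, which is the rate at which it decays under backpropagation.

For \eqref{eq:G} with a scalar kernel whose Gram matrix $\mathsf k$ is positive definite, $M=(\mathsf k\Pi^\top)\otimes\Id$, where $\Pi$ now denotes the $N\times N$ shift. Since $\det(\mathsf k\Pi^\top)<0$, there is a negative eigenvalue. Neither conclusion needs a small amplitude or a small step.

\subsection{Damped pendulum}

The pendulum $\ddot q=-0.2\dot q-8.91\sin q$ of \cite{zhu2023} has $\lambda=-0.1+i\sqrt{8.9}$. Here $\cos(2\arg\lambda)=-889/891$. The only rational values of the cosine at rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ \cite{niven1956}, so $\arg\lambda\notin\pi\mathbb Q$.

For the Euler scheme, $\beta_m(z)/\tb_m(z)=e^{-m\lambda\dt}$. For a given $m$ with negative real part, the proof of Theorem~\ref{thm:main}(a) needs no restriction on $\dt$. Indeed, $\Phi_g=\Id+\dt\,g$ determines $g$, and both operators are invertible on jets. At $\dt=0.16$, one of the steps used in \cite{zhu2023},
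\[
\Re e^{-4\lambda\dt}\approx-0.35 .
\]
Hence $15$ generic small-amplitude samples already make every admissible zero unstable for \eqref{eq:GN}.

For the classical fourth-order scheme, the leading terms in \eqref{eq:symbols} come from the first forward stage and the last backward stage. Their weights tend to $1/6$, and their multipliers are $1$ and
\[
R(z)\big(1-z+\tfrac12z^2-\tfrac14z^3\big)=\exp\big(-\tfrac1{12}z^3+\mathcal O(z^4)\big).
\]
Let $m$ be the integer nearest to $12\pi/(h^3|\Im\lambda^3|)$. The other terms are smaller by a factor $\mathcal O(e^{-cmh})$ with $c>0$, so
\[
\frac{\beta_m(z)}{\tb_m(z)}\longrightarrow-\exp\Big(\frac{\pi\Re\lambda^3}{|\Im\lambda^3|}\Big)\approx-1.37\qquad(h\to0).
\]
The Gauss--Newton growth rate does not tend to zero with $h$. The degree used here, however, grows like $h^{-3}$, and so requires very large samples and networks.

\section*{Summary}

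Among fixed-step Runge--Kutta solvers, only the symmetric symplectic ones make adjoint training free of instability for all models. For standard explicit and fixed-point unrolled solvers, and under the hypotheses of Theorem~\ref{thm:main}, all admissible zeros of the loss can be unstable at once. A late switch to the adjoint method can therefore move the network away from a minimizer that backpropagation has found. On small-amplitude data near an equilibrium, two Newton--Raphson iterations of a symmetric symplectic template prevent this.

Several questions remain open. Theorem~\ref{thm:main}(b) does not cover a non-scalar kernel together with a zero leading weight. That case includes a fully trained network with the fixed-point unrolled midpoint rule near a stable spiral, for which we have only part (a). The growth rate obtained in (b) is of order $\eps^{2d(X)}$. This is the order of the slowest decay rate under backpropagation, so it matters only when the data are fitted very accurately. Finally, we have not treated adaptive steps, noisy data or multi-step losses.

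\appendix

\section{Calculation of the symbols}\label{app:calc}

Perturb $g$ by $u$ in \eqref{eq:rk} and put $\kappa_i=hg'(v_i)\delta v_i+hu(v_i)$. Then
\[
\delta v_i=\delta x+\sum_ja_{ij}\kappa_j,\qquad \delta\Phi_{h,g}=\delta x+\sum_ib_i\kappa_i .
\]
These equations are linear in $\delta x$ and the values $u(v_i)$, which gives the first formula of \eqref{eq:ops}. When $hg'(v_i)=Z$ for all $i$, their solution is
\[
\delta\Phi_{h,g}=R(Z)\,\delta x+h\sum_iT_i(Z)\,u(v_i).
\]
Composing $s$ steps and dividing by $\dt$ gives the first line of \eqref{eq:lin}.

In the backward pass, step $k$ adds $h\sum_ib_i\,\alpha_{ki}\cdot u(w_{ki})$ to $\mu\cdot\delta\theta$. The adjoint stages $\alpha_{ki}$ are linear in the starting value $r_n$, which gives the second formula of \eqref{eq:ops}. At the equilibrium, $\alpha_{ki}=R_i(Z^\top)R(Z^\top)^kr_n$. The state starts from $R(Z)^sx+\mathcal O(|x|^2)$ and is advanced with $-Z$ in place of $Z$. This gives the second line of \eqref{eq:lin}.

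\section{Proofs}

\subsection{Proof of Theorem \ref{thm:dich} (Adjoint training is either exact or can be unstable)}\label{app:dich}

\emph{Part (a).} We recall the argument of \cite{sanzserna2016}. Symmetry gives $\Phi_{-h}=\Phi_h^{-1}$ for every system. The backward solution of \eqref{eq:adj} therefore ends at $y=x_n$, and read in reverse it is a forward numerical solution. Append the variational equation $\dot{\delta y}=f_\theta'(y)\delta y+u(y)$ with $\delta y(0)=0$. Its numerical solution is the derivative of the solver. The quantity $\alpha\cdot\delta y+\mu\cdot\delta\theta$ is a first integral of degree two, and symplectic schemes conserve such integrals \cite{cooper1987}. Equating its values at the two ends gives $r_n\cdot\cJ u(x_n)=r_n\cdot\tcJ u(x_n)$ for every starting value $r_n$.

\emph{Part (b): construction of $f$.} For two stages $i\ne k$, choose a polynomial field for which $v_i-v_k$, computed from $x=0$, has the least possible order in $h$. After a small constant is added to this field, the lower coefficients still vanish and the leading one remains nonzero. The two stages are then distinct for all small $h>0$, uniformly in the constant. Take the product of these systems over all pairs.

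Let $\chi$ be the vector of all monomials of degree less than $I$ in the variables of the product system, with first entry $1$. Its values at $I$ distinct points are linearly independent. Append variables whose derivative is $\chi$, and call the resulting system $\dot y=f_0(y)$. Define $f$ by
\[
\dot y=f_0(y),\qquad \dot\eta=\chi(y)\cdot\zeta,\qquad \dot\zeta=0 .
\]
By the implicit function theorem there is a constant $c_h=\mathcal O(h^p)$, acting on $y$ only, for which $g=f+c_h$ fits the pair $(0,\phi_h(0))$. Both $\eta$ and $\zeta$ vanish at all forward and backward stages. Write $v_i,w_i$ for the $y$-components of these stages, and $g_0=f_0+c_h$.

The vectors $\chi(v_i)$ are linearly independent. So are the vectors $g_0(v_i)$: their appended components are $\chi(v_i)$ plus a small constant, and this is an invertible linear image of $\chi(v_i)$ because the first entry of $\chi$ is $1$.

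Fix a small $h$. It suffices to find a polynomial $u$ with $\langle\cJ u,\tcJ u\rangle<0$ at $x=0$, since a positive multiple of this number is an eigenvalue of $M$. Suppose that there is none. We show that the scheme is symmetric and symplectic.

\emph{Null spaces.} For $u=(0,\psi(y),\omega(y))$, the $y$-components of $\cJ u$ and $\tcJ u$ vanish, and the remaining components are
\begin{equation}\label{eq:test}
\begin{aligned}
\cJ u&=\Big(\sum_ib_i\psi(v_i)+h\sum_{i,k}b_ka_{ki}\,\chi(v_k)\cdot\omega(v_i),\ \sum_ib_i\omega(v_i)\Big),\\
\tcJ u&=\Big(\sum_ib_i\psi(w_i)+h\sum_{i,k}b_ia_{ik}\,\chi(w_k)\cdot\omega(w_i),\ \sum_ib_i\omega(w_i)\Big).
\end{aligned}
\end{equation}
Constant $\psi$ and $\omega$ show that $\cJ$ maps these fields onto the $(\eta,\zeta)$-space. If $\cJ u=0$, choose $u_1$ with $\cJ u_1=\tcJ u$. Then
\[
0\le\langle\cJ(u-tu_1),\tcJ(u-tu_1)\rangle=-t|\tcJ u|^2+\mathcal O(t^2).
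\]
Hence $\cJ u=0$ implies $\tcJ u=0$.

\emph{Symmetry.} Taking $\omega=0$, we find that the measures $\sum b_i\delta_{v_i}$ and $\sum b_i\delta_{w_i}$ are proportional. Both have mass one, so they are equal. The $v_i$ are distinct. Counting atoms therefore gives a permutation $\pi$ of $\mathcal S=\{i:b_i\ne0\}$ with $w_{\pi(i)}=v_i$ and $b_{\pi(i)}=b_i$.

Suppose that $i\notin\mathcal S$. Let $\omega$ take an arbitrary value at $v_i$ and vanish at the other $v_k$. Choose a constant $\psi$ with $\cJ u=0$. Then $\tcJ u=(\psi,0)$, so $\psi=0$ and $\sum_kb_ka_{ki}\chi(v_k)=0$. Thus $a_{ki}=0$ for all $k\in\mathcal S$ and $i\notin\mathcal S$. By irreducibility, $\mathcal S$ contains every stage.

Comparing the stage equations of $v_i$ and $w_{\pi(i)}$ now gives
\[
\sum_k\big(b_k-a_{\pi(i)\pi(k)}-a_{ik}\big)g_0(v_k)=0 .
\]
By linear independence, the scheme is symmetric.

\emph{Symplecticity.} Take any $\omega$ with $\sum b_i\omega(v_i)=0$, and a constant $\psi$ with $\cJ u=0$. Subtracting the two lines of \eqref{eq:test} gives $\sum_{i,k}\mathsf m_{ik}\,\chi(v_k)\cdot\omega(v_i)=0$. Hence $b_i^{-1}\sum_k\mathsf m_{ik}\chi(v_k)$ does not depend on $i$, and neither does $\mathsf m_{ik}/b_i$. Since $\mathsf m$ is a symmetric matrix, $\mathsf m_{ik}=c\,b_ib_k$ for a scalar $c$. Symmetry of the scheme gives $\mathsf m_{\pi(i)\pi(k)}=-\mathsf m_{ik}$, so $c=0$. \qed

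\subsection{Leading terms of the symbols}\label{app:lead}

From here on, $\tau$ is decreased finitely many times, always independently of $s$.

\begin{lemma}[\textbf{The relative phase of the symbols rotates}]\label{lem:lead}
Under Assumption~\ref{asm}, for every $s$ and all but countably many $\dt\in(0,\tau)$, there are nonzero $\Gamma,\tG\in\C$ with $\arg(\Gamma/\tG)\notin\pi\mathbb Q$, and real polynomials $B,\tB$, such that
\[
\beta_m(W)=\Gamma^m\big(B(W)+o(1)\big),\qquad \tb_m(W)=\tG^m\big(\tB(W)+o(1)\big)\qquad(m\to\infty).
\]
The numbers $B(z)$ and $\tB(z)$ are nonzero. The real matrix $C=\tB(Z)^\top B(Z)$ has an eigenvalue with nonzero real part. If the leading weight is nonzero, then $C+C^\top$ is definite.
\end{lemma}

\begin{proof}
If $F_1\ne F_2$ are real polynomials equal to $1$ at $0$, then
\begin{equation}\label{eq:sep}
\log\frac{F_1(z)}{F_2(z)}=c\,h^q\big(\lambda^q+\mathcal O(h)\big)
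\end{equation}
for some real $c\ne0$ and $q\ge1$. Neither $\Re\lambda^q$ nor $\Im\lambda^q$ vanishes. The moduli of distinct stage polynomials are therefore strictly ordered for small $h$, in the same way at $z$ as at $h\lambda$. In particular, $F_*$ is well defined. Likewise, among the stage polynomials $G$ with $b_G\ne0$, exactly one, $G_*$, has the largest modulus at $-z$. Both families are nonempty because $\sum b_i=1$.

We have $\log|R(\pm z)|=\pm h(\Re\lambda+\mathcal O(h))$. Put $(k,l)=(0,s-1)$ if $\Re\lambda<0$, and $(k,l)=(s-1,0)$ otherwise. After equal stage polynomials are grouped, each sum in \eqref{eq:symbols} has exactly one multiplier of largest modulus. This gives the expansions, with
\begin{align*}
\Gamma&=F_*(z)R(z)^k,& B&=s^{-1}R^lT_{F_*},\\
\tG&=G_*(-z)R(-z)^lR(z)^s,& \tB&=s^{-1}b_{G_*}G_*R^l .
\end{align*}
As polynomials in $z$, $\Gamma$ and $\tG$ are different, for otherwise $R$ would divide $F_*$. By \eqref{eq:sep}, a continuous branch of $\arg(\Gamma/\tG)$ is a nonconstant real analytic function of $\dt$. It lies in $\pi\mathbb Q$ for only countably many $\dt$.

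Write $T_{F_*}(w)=c_*w^j(1+\mathcal O(w))$ with $c_*\ne0$. Then $B(z)\tB(z)\ne0$ for small $h$. Since $R(Z)^l=\Id+\mathcal O(\dt)$ uniformly in $s$,
\[
C=s^{-2}b_{G_*}c_*h^j\big(A^j+\mathcal O(\dt)\big).
\]
The remaining claims follow because $\Re\lambda^j\ne0$, and because $j=0$ when the leading weight is nonzero.
\end{proof}

\subsection{The small-amplitude limit}\label{app:flat}

\emph{Action on jets.} Let $g(0)=0$ and $hg'(0)=Z$. By \eqref{eq:ops}, $\cJ$ and $\tcJ$ preserve the space of fields vanishing to any given order at $0$. They therefore act on jets, and are block lower triangular with respect to the degree. Their diagonal blocks $\cJ_d$ and $\tcJ_d$ are determined by \eqref{eq:lin}. For $Z=\rho(hA)$, these blocks are analytic in $\dt$ and equal the identity at $\dt=0$. We exclude the countably many $\dt$ at which one of them is singular. Both operators are then invertible on jets of every order.

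\emph{Rescaling the data.} Let $V_d\subset\R^N$ consist of the restrictions to $X$ of polynomials of degree at most $d$, with $V_{-1}=0$. Choose an orthonormal basis of each $V_d\ominus V_{d-1}$, $0\le d\le d(X)$. For a basis vector $q$ of degree $d$ and a smooth field $F$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\eps^{-d}\sum_nq_nF(\eps\xi_n)\longrightarrow\sum_nq_nF_d(\xi_n)\qquad(\eps\to0),
\end{equation}
where $F_d$ is the homogeneous Taylor term of degree $d$. The left side extends smoothly to $\eps=0$, jointly with any parameters on which $F$ depends smoothly.

The right sides of \eqref{eq:taylor} define a linear map $\ell$ from $d(X)$-jets to $\R^{ND}$. It is onto, because homogeneous polynomials of degree $d$ project onto $V_d\ominus V_{d-1}$. If $X$ determines degree $k$, a dimension count shows that its part $\ell_{\le k}$ of degree at most $k$ is an isomorphism on $k$-jets.

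Let $Q$ be the orthogonal matrix with rows $q$, acting on each of the $D$ components. Let $\Omega_\eps$ be diagonal, with entries $\eps^d$ in the rows of degree $d$. Put $S_\eps=\Omega_\eps^{-1}Q$.

\begin{lemma}[\textbf{Limits along zeros of the loss}]\label{lem:limit}
Let $X$ determine degree $1$, and let the network be admissible of order $d(X)$ on $\Theta$. Suppose that $\eps\to0$ along a sequence, with corresponding zeros of the loss in $\Theta$ converging to $\theta$. Then $g=f_\theta$ satisfies $g(0)=0$ and $hg'(0)=\rho(hA)$. Along the sequence,
\[
S_\eps J\to Y=\ell\cJ E_\theta,\qquad S_\eps\tJ\to\tY=\ell\tcJ E_\theta,
\]
and both limits have full row rank.
\end{lemma}

\begin{proof}
Apply \eqref{eq:taylor} to the residual. It gives $\ell(\Phi_g-\phi_{\dt})=0$, so $\Phi_g(0)=0$ and $\Phi_g'(0)=e^{\dt A}$.

For small $\Lambda\dt$, Definition~\ref{def:adm}(i) and the discrete Gronwall inequality place all stages issued from $0$ within $\mathcal O(\dt|g(0)|)$ of $0$, uniformly in $s$. Hence
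\[
0=\Phi_g(0)=\dt\,g(0)+\mathcal O(\Lambda\dt^2|g(0)|),
\]
which forces $g(0)=0$. It follows that $\exp\big(s\log R(hg'(0))\big)=\exp(\dt A)$. Both exponents have norm $\mathcal O(\Lambda\dt)$, and the exponential is injective near $0$. Thus $hg'(0)=\rho(hA)$.

The limits follow from \eqref{eq:taylor}. They have full row rank because $E_\theta$ and $\ell$ are onto and the two operators are invertible on jets.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Every admissible zero of the loss is unstable)}\label{app:main}

Since $\Theta$ is compact, it suffices to prove each assertion eventually along every sequence as in Lemma~\ref{lem:limit}. By that lemma, $J$ eventually has full row rank. This proves stability under backpropagation.

Choose $e\in\C^D\setminus\{0\}$ with $Ae=\lambda e$, so that $Ze=ze$. For a homogeneous field $u$ of degree $m$, \eqref{eq:lin} gives
\begin{equation}\label{eq:eig}
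(\cJ_mu)(e)=\beta_m(Z)\,u(e),\qquad (\tcJ_mu)(e)=\tb_m(Z)\,u(e).
\end{equation}

\emph{Part (a).} By Lemma~\ref{lem:lead},
\[
\beta_m(z)/\tb_m(z)=(\Gamma/\tG)^m\big(B(z)/\tB(z)+o(1)\big).
\]
The phases of $(\Gamma/\tG)^m$ are dense in the circle, so the real part is negative for infinitely many $m$. Fix such an $m$, and let $X$ determine degree $m$.

For $\tJ$ of full row rank we have $(S_\eps\tJ)^+=\tJ^+S_\eps^{-1}$. Therefore
\[
S_\eps MS_\eps^{-1}=(S_\eps J)(S_\eps\tJ)^+\longrightarrow Y\tY^+ .
\]
The rows of degree at most $m$ satisfy $Y_{\le m}=U\tY_{\le m}$, where $U=\ell_{\le m}\cJ\tcJ^{-1}\ell_{\le m}^{-1}$ and the operators act on $m$-jets. Since $\tY\tY^+=\Id$, the corresponding block row of $Y\tY^+$ is $(U,0)$. Every eigenvalue of $U$, and in particular every eigenvalue of $\cJ_m\tcJ_m^{-1}$, is thus an eigenvalue of $Y\tY^+$.

Let $e^\flat$ be a left eigenvector of $A$ for $\lambda$. By \eqref{eq:eig}, the nonzero functional $u\mapsto e^\flat u(e)$ is a left eigenvector of $\cJ_m$ and of $\tcJ_m$, with eigenvalues $\beta_m(z)$ and $\tb_m(z)$. Their ratio is therefore an eigenvalue of $Y\tY^+$. Continuity of the spectrum proves (a).

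\emph{Part (b): choice of the degree.} Regard $\C^D$ as $\R^2\otimes\R^D$, so that the real transpose of a complex matrix is its Hermitian adjoint. Put $C_m=\tb_m(Z)^*\beta_m(Z)$. With $C$ as in Lemma~\ref{lem:lead}, choose a sign $\varsigma$ such that $\varsigma C$ has an eigenvalue with negative real part. By density of the phases,
\[
|\Gamma\tG|^{-m}C_m\longrightarrow\Id_2\otimes\varsigma C
\]
along a sequence of degrees $m\to\infty$. We claim that, for large $m$ in this sequence,
\begin{equation}\label{eq:claim}
H^{-1}C_m\text{ has an eigenvalue with negative real part.}
\end{equation}
If the leading weight is nonzero, the claim is for every symmetric positive definite $H$. Otherwise it is for those of the form $H^{-1}=\mathsf h\otimes\Id_D$.

In the first case, the symmetric part of $C_m$ is negative definite for large $m$. If $C_my=\nu Hy$ with $y\ne0$ in the complexification, then $\Re\nu=\Re(y^*C_my)/(y^*Hy)<0$.

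In the second case, normalize $\|\mathsf h\|=1$. For every positive semidefinite $\mathsf h$ of norm one, the spectrum of $\mathsf h\otimes\varsigma C$ contains that of $\varsigma C$. These $\mathsf h$ form a compact set, so continuity of the spectrum gives \eqref{eq:claim} uniformly in $\mathsf h$.

Fix such an $m\ge2$.

\emph{Choice of the data.} Since $\lambda\notin\R$, the vectors $e$ and $\bar e$ are independent. Start with the $2m+1$ points
\[
\xi_n=\exp(it_n)\,e+\exp(-it_n)\,\bar e,\qquad t_n=\frac{2\pi n}{2m+1},
\]
which lie on an ellipse. On them, polynomials of degree at most $m-1$ restrict exactly to the trigonometric polynomials of that degree, a space of dimension $2m-1$. Add points one at a time, each raising the dimension of the space of restrictions by one, until the set $X$ determines degree $m-1$.

Now $V_{m-1}$ has codimension two in $\R^N$. Its orthogonal complement is spanned by the vectors $(\cos mt_n)$ and $(-\sin mt_n)$, extended by zero to the added points. They are orthogonal and have equal length. For every homogeneous polynomial $F$ of degree $m$,
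\[
\sum_n\exp(-imt_n)F(\xi_n)=(2m+1)F(e),
\]
and $F(e)$ takes every complex value as $F$ ranges over the real ones. Hence $d(X)=m$, and the last block of $\ell$ is a positive multiple of $u\mapsto u_m(e)\in\C^D$. The other blocks determine the $(m-1)$-jet. By \eqref{eq:eig}, we have $\ell\cJ=\mathsf J\ell$ and $\ell\tcJ=\widetilde{\mathsf J}\ell$, where
\[
\mathsf J=\begin{pmatrix}*&0\\ *&\beta_m(Z)\end{pmatrix},\qquad
\widetilde{\mathsf J}=\begin{pmatrix}*&0\\ *&\tb_m(Z)\end{pmatrix}.
\]
These square matrices are onto, and hence invertible.

\emph{The smallest eigenvalues.} The matrix $\mathsf K=\ell E_\theta P(\theta)E_\theta^\top\ell^\top$ is positive definite. By Lemma~\ref{lem:limit},
\[
QMQ^\top=\Omega_\eps\mathsf M_\eps\Omega_\eps,\qquad \mathsf M_\eps\to\mathsf M=\mathsf J\mathsf K\widetilde{\mathsf J}^\top .
\]
The matrix $\eps^m\Omega_\eps^{-1}$ tends to the projection onto the last block. Let $H$ be the last diagonal block of $\mathsf K^{-1}$. The triangular form of $\mathsf J$ and $\widetilde{\mathsf J}$ gives
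\[
\eps^{2m}QM^{-1}Q^\top\longrightarrow\begin{pmatrix}0&0\\0&(\tb_m(Z)^*)^{-1}H\beta_m(Z)^{-1}\end{pmatrix}.
\]
The nonzero block is similar to $HC_m^{-1}$, whose eigenvalues are the reciprocals of those of $H^{-1}C_m$. Thus $M$ has an eigenvalue $\eps^{2m}(\nu+o(1))$ for each eigenvalue $\nu$ of $H^{-1}C_m$.

The matrix $H$ is positive definite. If the tangent kernel is scalar, then $\mathsf K$, and hence $H^{-1}$, is a tensor product with $\Id_D$. In either case \eqref{eq:claim} applies and proves (b). \qed

\subsection{Proof of Lemma \ref{lem:exist} (Admissible networks can fit the data)}\label{app:exist}

Let $d=d(X)$ and start with $g(x)=Zx/h$. For small $\tau$ we have $\|Z/h\|<\Lambda$. Adding a homogeneous field $u$ of degree $j\ge2$ changes the $j$-jet of $\Phi_g$ by exactly $\dt\,\cJ_ju$, because the linear part stays fixed along $g+tu$. The blocks $\cJ_j$ are invertible. We can therefore make the $d$-jets of $\Phi_g$ and $\phi_{\dt}$ agree, one degree at a time. Cutting off the nonlinear terms outside a small ball preserves the jet and gives $\sup\|g'\|<\Lambda$.

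Networks with one hidden $\tanh$ layer are dense in $C^d$ on the closed unit ball \cite[Section 4]{pinkus1999}. In particular, we can fix finitely many neurons whose $d$-jets span all scalar $d$-jets. Approximate $g$ closely with further neurons, and correct the jet using the fixed ones. This gives a parameter $\theta_0$ whose network has the $d$-jet of $g$ and satisfies Definition~\ref{def:adm}(i) strictly. The output weights alone make $E_{\theta_0}$ onto. The network is thus admissible on a small closed ball $\Theta$ around $\theta_0$.

By \eqref{eq:taylor}, $S_\eps r(\theta)$ extends smoothly to $\eps=0$. It vanishes at $(0,\theta_0)$, where its $\theta$-derivative $\ell\cJ E_{\theta_0}$ is onto. The implicit function theorem gives the required zeros. \qed

\subsection{Proof of Theorem \ref{thm:iid} (The IMDE is unstable on random data of any amplitude)}\label{app:iid}

At $\theta=0$ the loss vanishes, because $R(z)^s=e^{\lambda\dt}$. By \eqref{eq:lin}, the operators are complex linear:
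\[
\cJ u(x)=\sum_aB_au(\Gamma_ax),\qquad \tcJ u(x)=\sum_b\tB_bu(\tG_bx).
\]
The weights and multipliers are those of \eqref{eq:symbols} with $W=z$, grouped as in Lemma~\ref{lem:lead}, with zero weights omitted.

Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $\mathsf k(x,y)=e^{-|x-y|^2/2}$, and let $\mathbb P$ be the data distribution. Both operators map $\mathcal H$ boundedly into $L^2(\mathbb P)$. The operator $\cJ\tcJ^*$ has kernel
\[
\sum_{a,b}B_a\overline{\tB_b}\,\mathsf k(\Gamma_ax,\tG_by),
\]
and it preserves each angular Fourier mode. We use the Bessel expansion $e^{t\cos\varphi}=\sum_mI_m(t)e^{im\varphi}$, in which $I_m(t)=(t/2)^m(1+\mathcal O(1/m))/m!$ uniformly for bounded $t$. As $m\to\infty$, the radial kernel on mode $m$ is
\[
\frac{\big(\Gamma\overline{\tG}\big)^m}{2^mm!}\,B(z)\overline{\tB(z)}\,(\varrho\varrho')^m\Big(e^{-|\Gamma|^2\varrho^2/2}\,e^{-|\tG|^2\varrho'^2/2}+o(1)\Big),
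\]
uniformly on the support of $\mathbb P$.

Divide by the constant prefactor and by $\|\varrho^m\|_{L^2(\mathbb P)}^2>0$. The resulting operator is within $o(1)$, in norm, of a rank-one operator $\mathsf T_m$ with $\|\mathsf T_m\|\le1$. The nonzero eigenvalue $t_m$ of $\mathsf T_m$ lies in $[c,1]$ for a constant $c>0$. The formula
\[
(\zeta-\mathsf T_m)^{-1}=\frac1\zeta+\frac{\mathsf T_m}{\zeta(\zeta-t_m)}
\]
bounds the resolvent, uniformly in $m$, on each small circle about $t_m$. The perturbed operator therefore has an eigenvalue $t_m+o(1)$. By Lemma~\ref{lem:lead}, the phases of the prefactor are dense in the circle. Hence $\cJ\tcJ^*$ has an eigenvalue with negative real part, and so does the compact operator $\tcJ^*\cJ$ on $\mathcal H$.

Let $\cJ_x,\tcJ_x:\mathcal H\to\C$ be the two operators followed by evaluation at $x$. By the strong law of large numbers, $N^{-1}\sum_n\tcJ_{x_n}^*\cJ_{x_n}$ converges almost surely to $\tcJ^*\cJ$ in Hilbert--Schmidt norm. For large $N$ it thus has an eigenvalue with negative real part. Its nonzero eigenvalues are those of the matrix $N^{-1}(\cJ_{x_n}\tcJ_{x_{n'}}^*)_{n,n'}$.

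Finally, fix $N$. The kernel of \eqref{eq:rff} converges almost surely to $\mathsf k$ at the finitely many stage points as $K\to\infty$. Hence $M/N$ converges to the real form of this matrix. \qed

\subsection{Proof of Theorem \ref{thm:newton} (Two Newton--Raphson iterations give stability near an equilibrium)}\label{app:newton}

Let $\cJ,\tcJ$ now refer to the unrolled scheme, and let $R$ be the stability function of the implicit scheme.

\emph{The diagonal blocks agree.} Suppose that $g(0)=0$. One Newton--Raphson iteration solves a linear problem exactly. Thus $v^l$ differs from the implicit stage by $\mathcal O(|x|^2)$ for $l\ge1$. With $\Delta_j^l=v_j^l-v_j^{l-1}$, we get $\Delta^1=\mathcal O(|x|)$ and $\Delta^l=\mathcal O(|x|^2)$ for $l\ge2$. Differentiating \eqref{eq:nr} in the direction $u$ gives
\[
\delta v_i^l=\delta x+h\sum_ja_{ij}\Big(u+g'\delta v_j^l+u'\Delta_j^l+g''(\delta v_j^{l-1},\Delta_j^l)\Big),
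\]
where $u$, $g$ and their derivatives are evaluated at $v_j^{l-1}$.

If $u=\mathcal O(|x|^d)$, then all variations are $\mathcal O(|x|^d)$, by induction over iterations and steps. For $l=L\ge2$ the last two terms are $\mathcal O(|x|^{d+1})$. Hence $\cJ$ acts on jets, with the same diagonal blocks as for the implicit scheme.

The backward output is linear in the starting value of $\alpha$ and still has the form \eqref{eq:ops}. At $x=0$ all state iterates vanish, and the first iteration solves the linear equation for $\alpha$ exactly. The second line of \eqref{eq:lin} therefore holds, so $\tcJ$ also has the diagonal blocks of the implicit scheme. By the argument for Theorem~\ref{thm:dich}(a), which applies to any $s$,
\[
\cJ_d=\tcJ_d\qquad\text{for every }d .
\]

\emph{The limit.} Exclude the same kind of countable set as in Appendix~\ref{app:flat}. Lemma~\ref{lem:limit} remains valid. Indeed, \eqref{eq:nr} gives
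\[
\max_i|v_i^l-x|\le ch\big(|g(x)|+2\Lambda\max_i|v_i^{l-1}-x|\big),
\]
which supplies the stage bound used in its proof.

The degree-$d$ rows of $\ell(\cJ-\tcJ)u$ depend only on the $(d-1)$-jet of $u$. Since $X$ determines degree $d(X)-1$, that jet is a linear function of $\ell_{\le d-1}\tcJ u$. Hence $Y=U\tY$, where $U$ is block lower triangular with identity diagonal blocks.

For \eqref{eq:GN}, this gives $S_\eps MS_\eps^{-1}\to U$. All eigenvalues of $M$ tend to $1$.

For \eqref{eq:G}, we have $QMQ^\top=\Omega_\eps\mathsf M_\eps\Omega_\eps$ with $\mathsf M_\eps\to U\tY P\tY^\top$. The limit has a block factorization into a unit lower triangular, a block diagonal and a unit upper triangular matrix. Its middle factor $\mathsf H$ is that of $\tY P\tY^\top$, and so is symmetric positive definite. For small $\eps$ we therefore have a factorization $\mathsf M_\eps=\mathsf L_\eps\mathsf H_\eps\mathsf U_\eps$ of the same type, with convergent factors and $\mathsf H_\eps\to\mathsf H$.

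Both $\Omega_\eps\mathsf L_\eps\Omega_\eps^{-1}$ and $\Omega_\eps^{-1}\mathsf U_\eps\Omega_\eps$ tend to the identity, and $\Omega_\eps$ commutes with block diagonal matrices. Thus $M$ is similar to $(\Id+\mathsf E_\eps)\Sigma_\eps$, where $\mathsf E_\eps\to0$ and $\Sigma_\eps=\Omega_\eps\mathsf H\Omega_\eps$ is positive definite. If $(\Id+\mathsf E_\eps)\Sigma_\eps y=\nu y$ with $y\ne0$, then
\[
(\Re\nu)\,y^*\Sigma_\eps y\ge(1-\|\mathsf E_\eps\|)\,|\Sigma_\eps y|^2>0 .
\]
Compactness of $\Theta$ completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{ainsworth2020} S. Ainsworth, K. Lowrey, J. Thickstun, Z. Harchaoui, and S. Srinivasa, \emph{Faster policy learning with continuous-time gradients}, arXiv:2012.06684, 2020.

\bibitem{barthelme2021} S. Barthelm\'e and K. Usevich, \emph{Spectral properties of kernel matrices in the flat limit}, SIAM J. Matrix Anal. Appl., 42 (2021), pp.~17--57.

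\bibitem{chen2018} R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud, \emph{Neural ordinary differential equations}, in NeurIPS, 2018.

\bibitem{cooper1987} G. J. Cooper, \emph{Stability of Runge--Kutta methods for trajectory problems}, IMA J. Numer. Anal., 7 (1987), pp.~1--13.

\bibitem{deboor1990} C. de Boor and A. Ron, \emph{On multivariate polynomial interpolation}, Constr. Approx., 6 (1990), pp.~287--302.

\bibitem{dong2019} Y. Dong, P. C. Hansen, M. E. Hochstenbach, and N. A. B. Riis, \emph{Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector}, SIAM J. Sci. Comput., 41 (2019), pp.~A1822--A1839.

\bibitem{elfving2018} T. Elfving and P. C. Hansen, \emph{Unmatched projector/backprojector pairs: perturbation and convergence analysis}, SIAM J. Sci. Comput., 40 (2018), pp.~A573--A591.

\bibitem{gholami2019} A. Gholami, K. Keutzer, and G. Biros, \emph{ANODE: Unconditionally accurate memory-efficient gradients for neural ODEs}, arXiv:1902.10298, 2019.

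\bibitem{hager2000} W. W. Hager, \emph{Runge--Kutta methods in optimal control and the transformed adjoint system}, Numer. Math., 87 (2000), pp.~247--282.

\bibitem{hlw2006} E. Hairer, C. Lubich, and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.

\bibitem{hw1996} E. Hairer and G. Wanner, \emph{Solving Ordinary Differential Equations II}, 2nd ed., Springer, 1996.

\bibitem{keller2021} R. T. Keller and Q. Du, \emph{Discovery of dynamics using linear multistep methods}, SIAM J. Numer. Anal., 59 (2021), pp.~429--455.

\bibitem{kidger2022} P. Kidger, \emph{On Neural Differential Equations}, arXiv:2202.02435, 2022.

\bibitem{lee2019} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program., 176 (2019), pp.~311--337.

\bibitem{mccallum2024} S. McCallum and J. Foster, \emph{Efficient, accurate and stable gradients for neural ODEs}, arXiv:2410.11648, 2024.

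\bibitem{niven1956} I. Niven, \emph{Irrational Numbers}, Mathematical Association of America, 1956.

\bibitem{onken2020} D. Onken and L. Ruthotto, \emph{Discretize-optimize vs. optimize-discretize for time-series regression and continuous normalizing flows}, arXiv:2005.13420, 2020.

\bibitem{pinkus1999} A. Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numer., 8 (1999), pp.~143--195.

\bibitem{rahimi2007} A. Rahimi and B. Recht, \emph{Random features for large-scale kernel machines}, in NIPS, 2007.

\bibitem{ramzi2023} Z. Ramzi, P. Ablin, G. Peyr\'e, and T. Moreau, \emph{Test like you train in implicit deep learning}, arXiv:2305.15042, 2023.

\bibitem{sander2022} M. E. Sander, P. Ablin, and G. Peyr\'e, \emph{Do residual neural networks discretize neural ordinary differential equations?}, in NeurIPS, 2022.

\bibitem{sanzserna2016} J. M. Sanz-Serna, \emph{Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more}, SIAM Rev., 58 (2016), pp.~3--33.

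\bibitem{shub1987} M. Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem{yan2026} M. Yan, Z. Wang, and S. Tang, \emph{Zero-shot size transfer for neural ODEs on sparse random graphs: Graphon limits and adjoint convergence}, arXiv:2606.26662, 2026.

\bibitem{zhu2023} A. Zhu, T. Bertalan, B. Zhu, Y. Tang, and I. G. Kevrekidis, \emph{Implementation and (inverse modified) error analysis for implicitly-templated ODE-nets}, arXiv:2303.17824, 2023.

\bibitem{zhu2022} A. Zhu, P. Jin, B. Zhu, and Y. Tang, \emph{On numerical integration in neural ordinary differential equations}, in ICML, 2022, pp.~27527--27547.

\bibitem{zhuang2020} J. Zhuang, N. Dvornek, X. Li, S. Tatikonda, X. Papademetris, and J. Duncan, \emph{Adaptive checkpoint adjoint method for gradient estimation in neural ODE}, in ICML, 2020.

\end{thebibliography}

\end{document}
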